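# Limits of Polynomial Reformulations for the Chance-Constrained Set Multicover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the chance-constrained set multicover problem, $n$ sets cover an item independently at random, and a selection must cover it at least $k$ times with probability at least $1-\epsilon$. Yao, Fan and Krokhmal replace this constraint by one polynomial inequality, derived by inclusion–exclusion, and truncate it to obtain outer approximations. We determine how much any other polynomial can gain. Fix $k\ge2$ and $\epsilon\in(0,1)$. At degree $t$, truncation has worst-case risk error $\exp(-t\ln t+O(t))$. We prove that the best possible error for one inequality is $\exp(-\Theta(t^2\ln t))$, and $\exp(-(1+o(1))t^2\ln t)$ when $k=2$. If $\epsilon$ is rational and the probabilities have polynomially bounded denominators, the smallest exact inequality has worst-case degree $n^{1/2+o(1)}$, whereas truncation can need degree $\Omega(n/\ln n)$. Finally, for $\epsilon=1/2$ and $k$ proportional to $n$, we construct a constraint for which every exact inequality has degree $\Omega(n)$ and $2^{\Omega(n)}$ monomials.

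## 1. Introduction

The subject of this paper is the *chance-constrained set multicover problem* (CC-SMCP) of Yao, Fan and Krokhmal (2024):

$$
\min\Big\{\sum_{j\in[n]}c_jx_j:\ \ \mathbb P\Big[\sum_{j\in[n]}\tilde a_{ij}x_j\ge k_i\Big]\ge1-\epsilon_i\ \ \forall i\in[m],\quad x\in B\subseteq\{0,1\}^n\Big\}.
$$

Here $x_j$ selects set $j$ at cost $c_j$, and $B$ collects deterministic constraints. The independent Bernoulli variables $\tilde a_{ij}$ record whether set $j$ covers item $i$. A requirement $k_i\ge2$ models backup coverage, as in the location of emergency facilities.

When $k_i=1$, taking logarithms turns the chance constraint into one linear inequality. For $k_i\ge2$, Yao, Fan and Krokhmal use one polynomial inequality of degree up to $n$, and linearize it with a new variable for each monomial. Since this is exponentially large, their algorithm works with truncations of increasing degree.

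Their polynomials approximate the *value* of a probability. A reformulation only needs the right *sign*, and the case $k_i=1$ shows that this freedom can lower the degree from $n$ to one. We ask how much it is worth when $k_i\ge2$.

### 1.1. Literature review on probabilistic covering

The logarithmic reformulation appears in Haight et al. (2000), Fischetti and Monaci (2012), and Ahmed and Papageorgiou (2013). The closest work to ours is that of Yao, Fan and Krokhmal. Their Theorem 1 is the exact reformulation, and their Theorem 2 gives the hierarchy of truncations. They illustrate its convergence numerically, but give no rate or lower bound.

Our lower bounds concern their format: one polynomial inequality in $x$ per item, with arbitrary real coefficients. They do not apply to general extended formulations. For example, the recursion for the distribution of a Bernoulli sum can be linearized compactly, in the manner of the probability chains of O'Hanley et al. (2013).

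### 1.2. Literature review on approximate inclusion–exclusion

Boros and Prékopa (1989) optimize the coefficients of Bonferroni bounds by linear programming. Linial and Nisan (1990), Kahn et al. (1996), and Sherstov (2009) study how well intersections of at most $t$ out of $n$ arbitrary events determine the probability that a given number occur. Above a threshold on $t$, the optimal error there is $2^{-\tilde\Theta(t^2/n)}$. Our events are independent, and we only compare the probability with $\epsilon$. The resulting rate does not depend on $n$.

### 1.3. Literature review on sign representation and the exponential curve

Minsky and Papert (1969) initiated the study of sign-representing polynomials, and we use their symmetrization. From Sherstov (2021) we take the idea of hiding a weighted sum modulo an integer from low-degree polynomials and absorbing the quotient in unary variables. Basu et al. (2008) proved the bound for parity used in Section 4. Angulo and Dey (2026) apply degree bounds and random restrictions to a different question in integer programming, the encoding of linking constraints.

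Our upper bound starts from the classical Hermite–Padé forms for the exponential function (see Mahler, 1967). We control their sign through the Pólya frequency functions of Schoenberg (1951). Lemma 4 is a discrete variant of the inequality of Coman and Poletsky (2003) for polynomials on the graph of the exponential function.

### 1.4. Contributions

In the first three results, $k\ge2$ and $\epsilon\in(0,1)$ are fixed.

1. Every chance constraint has an outer approximation of degree $t$ with risk error at most $\exp(-(1-o(1))t^2\ln t/(k-1))$ (Theorem 1). Truncation achieves only $\exp(-t\ln t+O(t))$ (Proposition 1).
2. No single inequality of degree $t$ can guarantee an error below $\exp(-(1+o(1))t^2\ln t)$ (Theorem 2). For $k=2$, the two bounds have the same leading constant.
3. For rational $\epsilon$ and probabilities with denominators $n^{O(1)}$, degree $O(\sqrt n)$ suffices for exactness, and degree $\Omega(\sqrt{n/\ln n})$ can be necessary. The worst-case number of monomials is $\exp(n^{1/2+o(1)})$ (Corollaries 1 and 2).
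4. For $\epsilon=1/2$, $k$ proportional to $n$, and real probabilities, exactness can require $2^{\Omega(n)}$ monomials (Theorem 3).

Section 2 gives the upper bounds, Sections 3 and 4 give the lower bounds, and Section 5 lists open questions. All proofs are in Appendix A.

## 2. Polynomial Relaxations and Upper Bounds

### 2.1. Definitions and the Bonferroni hierarchy

We treat one item and drop its index. An *instance* is a vector $p\in[0,1]^n$, where $p_j=\mathbb P[\tilde a_j=1]$. We use the following notation.

| Notation | Definition |
|---|---|
| $Z(x)$, $\mu(x)$ | the cover count $\sum_j\tilde a_jx_j$ and its mean |
| $q(x)$ | the risk $\mathbb P[Z(x)\le k-1]$ |
| $X_\epsilon$ | the feasible set $\{x\in\{0,1\}^n:q(x)\le\epsilon\}$ |
| $r_j$ | the odds $p_j/(1-p_j)$ |
| $x^S$ | the monomial $\prod_{j\in S}x_j$ |

A real polynomial $g$ is a **$\gamma$-relaxation** of an instance if

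$$
X_\epsilon\subseteq\{x\in\{0,1\}^n:g(x)\le0\}\subseteq X_{\epsilon+\gamma}.
$$

It is **exact** if this holds with $\gamma=0$. Its **size** is the number of monomials in its multilinear form. Let $\gamma_k(t)$ be the infimum of those $\gamma$ for which every instance, with any $n$, has a $\gamma$-relaxation of degree at most $t$.

In Sections 2 and 3, $k\ge2$ and $\epsilon\in(0,1)$ are fixed, and implied constants may depend on them.

**Lemma 1.** *Every infeasible $x$ has $\mu(x)<\mu_0:=2\ln(2^{k-1}/\epsilon)$.*

Put $h_\ell(x)=\sum_{|S|=\ell}\prod_{j\in S}p_jx_j=\mathbb E\binom{Z}{\ell}$. The truncation of Yao, Fan and Krokhmal at level $\tau$ is

$$
b_\tau(x)=\sum_{d=0}^{k-1}\sum_{\ell=d}^{d+\tau}(-1)^{\ell-d}\binom\ell d h_\ell(x),
$$

and has degree at most $\tau+k-1$. The formula for a partial alternating sum of binomial coefficients gives the classical remainder

$$
q-b_\tau=(-1)^{\tau+1}\sum_{d=0}^{k-1}\mathbb E\Big[\binom Zd\binom{Z-d-1}{\tau};\,Z>d\Big].\tag{1}
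$$

Thus $b_\tau\le q\le b_{\tau+1}$ for odd $\tau$.

**Proposition 1.** *For odd $\tau$, the least $\gamma$ such that $b_\tau-\epsilon$ is a $\gamma$-relaxation of every instance is $\exp(-\tau\ln\tau+O(\tau))$.*

### 2.2. Hermite–Padé outer approximations

If all $p_j<1$, the risk factors as $q=e^{-u}Q$, where $u$ is linear in $x$ and $Q$ has degree at most $k-1$. Feasibility then means that the point $(u,Q/\epsilon)$ lies on or below the curve $v=e^u$.

A polynomial in $(u,v)$ has quadratically many coefficients, so it can vanish to quadratic order along this curve. The difficulty is that other branches of its zero set could give it the wrong sign. Choosing even multiplicities prevents this.

**Lemma 2.** *Let $a\ge1$, let $\nu_0,\dots,\nu_a$ be positive even integers, and let $N=\sum_j\nu_j$. There is a real polynomial $G(u,v)=-\sum_{j=0}^aP_j(u)v^j$ with $\deg P_j<\nu_j$ such that, with $z=ve^{-u}$:*

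*(a) if $u\ge0$ and $0\le z\le1$, then $G\le0$;*

*(b) if $u\le0$ and $z>1$, then $G>0$;*

*(c) if $u>0$, $z>1$ and $G\le0$, then*

$$
1-\frac1z\le\frac{4e^u(ea)^Nu^{N-1}}{(N-1)!}.
$$

The bound in (c) improves as the range of $u$ shrinks. Given $\eta\in(0,1/2]$, call set $j$ *heavy* if $p_j>\eta$ and *light* otherwise. Put

$$
u(x)=\sum_{j\text{ light}}w_jx_j,\qquad w_j=-\ln(1-p_j).
$$

Once the heavy sets are chosen, $u$ decides feasibility outside a short interval.

**Lemma 3.** *There are $\eta_0,C>0$, depending only on $k$ and $\epsilon$, with the following property. If $\eta\le\eta_0$, and a feasible $x$ and an infeasible $x'$ select the same heavy sets, then $u(x')-u(x)\le C\eta$.*

An infeasible point selects only $O(1/\eta)$ heavy sets, so a case distinction over them costs little degree. This leads to the upper bound.

**Theorem 1.** *As $t\to\infty$,*

$$
\ln\gamma_k(t)\le-\frac{t^2\ln t}{k-1}+O(t^2\ln\ln t).
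$$

**Corollary 1.** *Let $\epsilon$ be rational and let $A$ be fixed. Every instance whose probabilities are rationals with denominators at most $n^A$ has an exact polynomial of degree $O(\sqrt n)$ and size $\exp(O(\sqrt n\ln n))$. The constants also depend on $A$.*

**Remark 1.** These are bounds on degree and size. The coefficients may be very large, and we claim nothing about the time needed to compute them or the strength of the resulting linear programming relaxation.

## 3. Lower Bounds for a Fixed Cover Requirement

We first limit how closely an algebraic curve can follow an exponential one.

**Lemma 4.** *Let $t\ge1$, $N=(t+1)(t+2)/2$, $0<\rho\le1/N$, $\lambda=1+\rho$ and $0<\delta\le1$. Let $G$ be a real bivariate polynomial of total degree at most $t$. Suppose that for each $i=0,\dots,N-1$ there are $v_i^-,v_i^+\in[\lambda^i-\delta,\lambda^i+\delta]$ with $G(i,v_i^-)\le0<G(i,v_i^+)$. Then $\delta\ge(\rho t)^Ne^{-O(t^2)}$.*

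A polynomial in $x$ need not be a function of two linear forms. To apply Lemma 4, we average it over distributions that fix a weighted sum of bits and have moments polynomial in that sum.

**Lemma 5.** *Let $t,J\ge1$ and $W=(t+1)2^J$. Take $t+1$ bits of each weight $1,2,\dots,2^{J-1}$, and $2t+2$ bits of weight $2^J$. For every integer $b\in[W,2W]$ there is a random assignment of total weight $b$, such that the expectation of any product of $d\le t$ distinct bits is a polynomial in $b$ of degree at most $d$.*

Lemma 5 spends $t+1$ bits on each binary digit, which is too costly at the precision we need. The Chinese remainder theorem supplies the remaining digits with far fewer bits, and with small denominators.

**Lemma 6.** *For all large $t$ there are positive integers $n_0,W,P,H$ with*

$$
t^2\le n_0=O(t^2\ln t),\qquad W=\Theta(t^5),\qquad H/P\le e^{-2t^2\ln t+O(t^2)},
$$

*and positive rationals $\alpha_j,\beta_j$ $(j\in[n_0])$, with numerators and denominators at most $t^{O(1)}$ and $\sum_j(\alpha_j+\beta_j)=O(t^3)$, such that the following holds. For each integer $s$ with $s/P\in[5W/4,7W/4]$ there is a random $y\in\{0,1\}^{n_0}$ for which:*

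*(a) $s/P\le\sum_j\alpha_j\beta_jy_j\le(s+H)/P$ always;*

*(b) for $|S|\le t$, $\mathbb E\,y^S$ is a polynomial in $s$ of degree at most $|S|$.*

For $k=2$, the risk is

$$
q(x)=\frac{1+\sum_jr_jx_j}{\prod_j(1+r_j)^{x_j}}.\tag{2}
$$

Exchanging two sets of odds $\alpha$ and $\beta$ for one set of odds $\alpha+\beta+\alpha\beta$ preserves the denominator and adds $\alpha\beta$ to the numerator. We use one such exchange for each bit of Lemma 6.

**Theorem 2.** *For all large $t$ there is an instance with $O(t^2\ln t)$ sets, and rational probabilities with denominators at most $t^{O(1)}$, for which every $\gamma$-relaxation of degree at most $t$ satisfies*

$$
\gamma\ge\exp\big(-t^2\ln t-O(t^2\ln\ln t)\big).
$$

*Together with Theorem 1, this gives $\gamma_k(t)=\exp(-\Theta(t^2\ln t))$ and*

$$
\ln\gamma_2(t)=-t^2\ln t+O(t^2\ln\ln t).
$$

**Corollary 2.** *For all large $n$ there is an instance with $n$ sets, and rational probabilities with denominators at most $n^{O(1)}$, such that:*

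*(a) every exact polynomial has degree $\Omega(\sqrt{n/\ln n})$ and size $2^{\Omega(\sqrt{n/\ln n})}$;*

*(b) for odd $\tau$, the truncation $b_\tau-\epsilon$ is exact only if $\tau=\Omega(n/\ln n)$.*

**Remark 2.** Let $k=2$. To guarantee risk error $e^{-L}$ as $L\to\infty$, truncation needs degree $(1+o(1))L/\ln L$. The optimal degree is $(1+o(1))\sqrt{2L/\ln L}$.

## 4. Lower Bound for a Growing Cover Requirement

When $k$ may grow and the probabilities are unrestricted, one covering constraint can encode parity, although $X_\epsilon$ is monotone. The construction offers repeated choices between one certain set and two sets of probability $1/2$. By symmetry, all choices have risk exactly $1/2$. A perturbation of the other probabilities then breaks these ties with alternating signs.

**Theorem 3.** *For every $L\ge1$ there is an instance with $n=5L+1$, $k=2L+1$ and $\epsilon=1/2$ for which every exact polynomial has degree at least $L$ and size at least $(3/2)^L-1$.*

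The exact reformulation of Yao, Fan and Krokhmal has degree at most $n$ and size at most $2^n$. In the worst case over all data, its degree and the logarithm of its size are therefore optimal within its format, up to constant factors.

## 5. Conclusion

For fixed $k\ge2$ and $\epsilon$, the best polynomial inequality reaches a given worst-case accuracy at about the square root of the degree that truncation needs. No further improvement in order is possible.

Three questions remain open. For $k\ge3$, we locate the leading constant of $-\ln\gamma_k(t)$ only between $1/(k-1)$ and $1$. We do not know whether Corollary 1 extends to arbitrary real probabilities. We also do not know whether Theorem 3 has an analogue at a fixed risk level below $1/2$.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Markov's inequality gives $\epsilon<q(x)\le2^{k-1}\mathbb E\,2^{-Z}\le2^{k-1}e^{-\mu(x)/2}$. ∎

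### A.2. Proof of Proposition 1

Since $h_\ell\le\mu^\ell/\ell!$, Lemma 1 shows that every infeasible point satisfies

$$
q-b_\tau\le b_{\tau+1}-b_\tau=\sum_{d<k}\binom{\tau+1+d}{d}h_{\tau+1+d}\le\frac{e^{\mu_0}\mu_0^{\tau+1}}{(\tau+1)!}.
$$

This proves the upper bound.

For the lower bound, let $E_\ell(\lambda)=\sum_{i\le\ell}\lambda^i/i!$. Select all of $n$ sets of probability $\lambda/n$. As $n\to\infty$,

$$
q\to E_{k-1}(\lambda)e^{-\lambda},\qquad b_\tau\to E_{k-1}(\lambda)E_\tau(-\lambda).
$$

For odd $\tau$, Taylor's theorem gives $E_\tau(-\lambda)\le e^{-\lambda}\big(1-\lambda^{\tau+1}/(\tau+1)!\big)$.

Let $\lambda_0>0$ solve $E_{k-1}(\lambda_0)e^{-\lambda_0}=\epsilon$, and put $\delta=(\lambda_0/2)^{\tau+1}/(\tau+1)!$. For large $\tau$, some $\lambda\in[\lambda_0/2,\lambda_0]$ makes the limit of $q$ equal to $\epsilon(1+\delta)$. The limit of $b_\tau$ is then at most $\epsilon(1-\delta^2)<\epsilon$. Hence $\gamma\ge\epsilon\delta$. ∎

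### A.3. Proof of Lemma 2

Let $\omega(\zeta)=\prod_{j=0}^a(\zeta-j)^{\nu_j}$. Define $P_j$, $T_j$ and $R$ by

$$
T_j(u)=P_j(u)e^{ju}=\operatorname*{Res}_{\zeta=j}\frac{e^{u\zeta}}{\omega(\zeta)},\qquad R(u)=\sum_{j=0}^aT_j(u).
$$

Then $\deg P_j<\nu_j$ and $G=-\sum_jT_jz^j$. The sum $R$ is the divided difference of $\zeta\mapsto e^{u\zeta}$ at the $N$ roots of $\omega$. Hence

$$
R(u)=\frac{u^{N-1}e^{u\xi}}{(N-1)!}\quad\text{for some }\xi\in[0,a].\tag{3}
$$

As $N$ is even, $R$ has the sign of $u$.

For $0\le j<a$, put $c=j+\frac12$ and

$$
\Lambda_j(u)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{u(c+\mathrm iy)}}{\omega(c+\mathrm iy)}\,dy.
$$

We show that $\Lambda_j>0$. Let $Y$ be a sum of $N$ independent variables, where for each $l$ exactly $\nu_l$ of them are standard exponentials divided by $c-l$. Then $\omega(c)/\omega(c+\mathrm iy)=\mathbb E\,e^{-\mathrm iyY}$. Fourier inversion gives $\Lambda_j(u)=e^{cu}f(u)/\omega(c)$, where $f$ is the density of $Y$. Since all $\nu_l$ are even, $0<\omega(c)\le a^N$.

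One summand with $l=j$ and one with $l=j+1$ together have density $\frac14e^{-|y|/2}$. The sum $Y'$ of the others has $\mathbb E|Y'|\le2N$. By Jensen's inequality,

$$
f(u)=\tfrac14\,\mathbb E\,e^{-|u-Y'|/2}\ge\tfrac14e^{-|u|/2-N}.
$$

Thus every $\Lambda_j$ is positive, and

$$
\Lambda_{a-1}(u)\ge\frac{e^{(a-1)u}}{4(ea)^N}\qquad(u\ge0).\tag{4}
$$

For $u\ge0$, closing the contour to the left gives $\Lambda_j=\sum_{l\le j}T_l$. For $u\le0$, closing it to the right gives $\Lambda_j=-\sum_{l>j}T_l$. Summation by parts yields

$$
G=(z-1)\sum_{j=0}^{a-1}\Lambda_jz^j-\begin{cases}Rz^a,&u\ge0,\\ R,&u\le0.\end{cases}
$$

Parts (a) and (b) follow from the signs of $R$ and $\Lambda_j$. In case (c) we obtain $(z-1)\Lambda_{a-1}z^{a-1}\le Rz^a$, and (3) and (4) give the stated bound. ∎

### A.4. Proof of Lemma 3

Let $Z_S$ be the cover count of the selected heavy sets. Let $Y_s$ be $Z_S$ plus an independent Poisson variable of mean $s$, and put $\varphi(s)=\mathbb P[Y_s\le k-1]$. Then $\varphi'(s)=-\mathbb P[Y_s=k-1]$.

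For a light set, we can write $\tilde a_j=\min(\xi_j,1)$ with $\xi_j$ Poisson of mean $w_j$. Here $w_j\le2p_j\le2\eta$, so $\mathbb P[\xi_j\ge2]\le w_j^2/2\le\eta w_j$. Consequently

$$
\varphi(u)\le q\le\varphi(u)+\eta u
$$

at both $x$ and $x'$. By Lemma 1, $u(x')\le2\mu_0$. With $\eta_0=\min\{1/2,\epsilon/(4\mu_0)\}$ we obtain

$$
\varphi(u(x))\le\epsilon,\qquad\varphi(u(x'))\ge\epsilon-2\mu_0\eta\ge\epsilon/2.\tag{5}
$$

Suppose $u(x)\le s\le u(x')$. Then $\epsilon/2\le\varphi(s)\le\epsilon$ and $\mathbb EY_s\le2\mu_0$. Some value at most $k-1$ therefore has probability at least $\epsilon/(2k)$.

With $K=\lceil4\mu_0/(1-\epsilon)\rceil$, Markov's inequality gives $\mathbb P[k\le Y_s<K]\ge(1-\epsilon)/2$. So some value at least $k$ has probability at least $(1-\epsilon)/(2K)$.

The law of $Y_s$ is a convolution of log-concave laws, and hence is unimodal. It follows that

$$
-\varphi'(s)\ge c:=\min\Big\{\frac\epsilon{2k},\frac{1-\epsilon}{2K}\Big\}.
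$$

Integrating and using (5) gives $u(x')-u(x)\le2\mu_0\eta/c$. ∎

### A.5. Proof of Theorem 1

Set $\eta=(\ln t)/t$, $\ell=\lfloor\mu_0/\eta\rfloor$, $t'=t-\ell$ and $a=\lfloor(t'-1)/(k-1)\rfloor$. For $0\le j\le a$, let $\nu_j$ be whichever of $t'-(k-1)j$ and $t'+1-(k-1)j$ is even. Then

$$
N=\frac{t^2}{2(k-1)}+O\Big(\frac{t^2}{\ln t}\Big).
$$

Let $G$ be the polynomial of Lemma 2.

*One face.* Fix a family $S$ of at most $\ell$ heavy sets, and consider the points whose selected heavy sets are exactly $S$. On this face $q=e^{-u}Q_S$, where

$$
Q_S(x)=\sum_{d=0}^{k-1}\mathbb P[Z_S\le k-1-d]\sum_{\substack{T\text{ light}\\|T|=d}}\ \prod_{j\in T}r_jx_j.
$$

If the face has no feasible point, put $g_S=1$. Otherwise let $u_S$ be the minimum of $u$ over its feasible points, and put

$$
g_S(x)=G\big(u(x)-u_S,\ e^{-u_S}Q_S(x)/\epsilon\big).
$$

The degree of $g_S$ is at most $\max_j(\nu_j-1+(k-1)j)\le t'$. The quantity $z$ of Lemma 2 equals $q(x)/\epsilon$.

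By Lemma 2(a), $g_S\le0$ at every feasible point of the face. Let $x$ be an infeasible point of the face with $g_S(x)\le0$. Lemma 2(b) and Lemma 3 give $0<u(x)-u_S\le C\eta$. Since $q-\epsilon\le1-1/z$, Lemma 2(c) gives

$$
q(x)-\epsilon\le\gamma:=\frac{4e^{C\eta}(ea)^N(C\eta)^{N-1}}{(N-1)!}.
$$

We have $a\eta/N=O(t^{-2}\ln t)$. By Stirling's formula,

$$
\ln\gamma\le-2N\ln t+O(N\ln\ln t)=-\frac{t^2\ln t}{k-1}+O(t^2\ln\ln t).
$$

*Combining the faces.* Subtract a small positive constant from each $g_S$. This makes $g_S$ nonzero on the cube without changing the set of binary points where $g_S\le0$. With $S$ ranging over families of heavy sets, define

$$
g=\sum_{|S|\le\ell}M^{|S|}x^Sg_S-M^{\ell+1}\sum_{|S|=\ell+1}x^S.
$$

This polynomial has degree at most $t$. Take $M$ sufficiently large. If $x$ selects exactly the heavy family $S$, with $|S|\le\ell$, then $g(x)$ has the sign of $g_S(x)$. If $x$ selects more than $\ell$ heavy sets, then $g(x)<0$, and $x$ is feasible by Lemma 1. Hence $g$ is a $\gamma$-relaxation. ∎

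### A.6. Proof of Corollary 1

All values of $q$ have a common denominator at most $n^{An}$. Since $\epsilon$ is a fixed rational, $q(x)>\epsilon$ implies $q(x)-\epsilon=\Omega(n^{-An})$. Take $t=\lceil C'\sqrt n\rceil$ with $C'$ large. The error in Theorem 1 is then smaller than this gap, so the relaxation is exact. Its size is at most $(n+1)^t$. ∎

### A.7. Proof of Lemma 4

Write $G(i,v)=\sum_{j=0}^tP_j(i)v^j$, where $\deg P_j<\nu_j:=t+1-j$. Note that $\sum_j\nu_j=N$. Put

$$
f(i)=G(i,\lambda^i),\qquad F=\max_{0\le i<N}|f(i)|,\qquad M=\max_{j}\max_{0\le i<N}|P_j(i)|.
$$

The hypothesis gives $M>0$. For each $i<N$, the polynomial $G(i,\cdot)$ has a zero within $\delta$ of $\lambda^i\le e$. By the mean value theorem,

$$
F\le\delta e^{O(t)}M.\tag{6}
$$

We now bound $M$ in terms of $F$. The series $\sum_{i\ge0}P_j(i)\lambda^{ji}\zeta^{-i-1}$ is a rational function whose only possible pole is $\lambda^j$, of order at most $\nu_j$. Therefore

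$$
\sum_{i\ge0}f(i)\zeta^{-i-1}=\frac{A(\zeta)}{\omega(\zeta)},\qquad\omega(\zeta)=\prod_{l=0}^t(\zeta-\lambda^l)^{\nu_l},
$$

for a polynomial $A$ of degree less than $N$, and

$$
P_j(i)\lambda^{ji}=\operatorname*{Res}_{\zeta=\lambda^j}\frac{\zeta^iA(\zeta)}{\omega(\zeta)}.\tag{7}
$$

The coefficients of $A$ involve only $f(0),\dots,f(N-1)$. The absolute values of the coefficients of $\omega$ sum to at most $4^N$, so those of $A$ sum to at most $N4^NF$.

On the circle $|\zeta-\lambda^j|=\rho/2$ we have $|\zeta|\le4$ and $|\zeta-\lambda^l|\ge\frac\rho2\max(1,|l-j|)$. Since $\nu_l\le t+1$ and $j!(t-j)!\ge(t/2e)^t$,

$$
|\omega(\zeta)|\ge\Big(\frac{\rho t}2\Big)^N\prod_{l=0}^t\Big(\frac{\max(1,|l-j|)}t\Big)^{t+1}=\Big(\frac{\rho t}2\Big)^N\Big(\frac{j!\,(t-j)!}{t^{t+1}}\Big)^{t+1}\ge(\rho t)^Ne^{-O(t^2)}.
$$

Evaluating (7) by integration over this circle gives $M\le e^{O(t^2)}(\rho t)^{-N}F$. Together with (6), this proves the lemma. ∎

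### A.8. Proof of Lemma 5

Read the bits of weight below $2^J$ as the binary digits of integers $D_0,\dots,D_t\in[0,2^J)$. Choose these uniformly subject to $\sum_lD_l\equiv b\pmod{2^J}$. Any $t$ of them are independent and uniform, whatever the value of $b$.

The number $K=(b-\sum_lD_l)/2^J$ is an integer in $[0,2t+2]$. Set a uniformly random $K$-subset of the top bits to one. The total weight is then $b$.

Given the low bits, a product of $d'$ top bits has expectation $\binom K{d'}/\binom{2t+2}{d'}$. So the conditional expectation of a product of $d$ bits is a polynomial of total degree at most $d$ in $b$ and the low bits. Each of its monomials involves at most $t$ of the $D_l$, whose joint law does not depend on $b$. Taking expectations proves the claim. ∎

### A.9. Proof of Lemma 6

*Weights.* Take the bits of Lemma 5 with $t^4\le2^J<2t^4$, and write each weight $2^l$ as $\alpha\beta=2^{\lceil l/2\rceil}2^{\lfloor l/2\rfloor}$. These $O(t\ln t)$ bits contribute $O(t2^{J/2})=O(t^3)$ to $\sum_j(\alpha_j+\beta_j)$.

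Let $\pi_1,\dots,\pi_{t^2}$ be the first $t^2$ primes, and let $P$ be their product. Then $\pi_i\le t^{O(1)}$ and $\ln P\ge\ln((t^2)!)\ge2t^2\ln t-t^2$. For each $i$ and each $l\ge0$ with $2^l<\pi_i$, add a *residue bit* with $\alpha=1$ and $\beta=2^l/\pi_i$. There are at least $t^2$ and at most $O(t^2\ln t)$ residue bits, each with $\alpha+\beta\le2$.

*A random shift.* Let $\mathcal D$ be the set of products of $t$ distinct primes from this list. For every $D\in\mathcal D$, take $t+1$ uniform variables on $\{0,\dots,D-1\}$, all independent. Let $U$ be the sum of all these variables. Then

$$
0\le U\le H:=(t+1)\sum_{D\in\mathcal D}D=e^{O(t\ln t)},
$$

which gives the required bound on $H/P$.

Suppose that $\psi:\mathbb Z\to\mathbb R$ has period $D\in\mathcal D$ and mean $\bar\psi$. We claim that

$$
\mathbb E\big[\psi(s+U)(s+U)^\ell\big]=\bar\psi\ \mathbb E(s+U)^\ell\qquad(0\le\ell\le t).\tag{8}
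$$

To see this, expand $(s+U)^\ell$ into monomials in $s$ and the summands of $U$. Each monomial omits one of the $t+1$ summands belonging to $D$. Averaging over that summand replaces $\psi(s+U)$ by $\bar\psi$.

*The distribution.* Put $s'=s+U$. By the Chinese remainder theorem,

$$
\frac{s'}P=b+\sum_i\frac{c_i}{\pi_i},
$$

where $b$ is an integer and $c_i\in\{0,\dots,\pi_i-1\}$ depends only on $s'\bmod\pi_i$. For large $t$ we have $b\in[W,2W]$. Write each $c_i$ in binary on its residue bits, and assign the other bits by Lemma 5 with total weight $b$. The total weight is $s'/P$, which proves (a).

For (b), consider a product of $d\le t$ bits, of which $d'$ are residue bits. Given $s'$, its expectation is a function of at most $d'$ of the $c_i$, multiplied by a polynomial of degree at most $d-d'$ in $b=s'/P-\sum_ic_i/\pi_i$. Expanding gives a sum of terms $\psi(s')(s')^\ell$, where $\ell\le d$ and $\psi$ depends on at most $t$ of the $c_i$. Each such $\psi$ has a period in $\mathcal D$. By (8), the expectation is a polynomial in $s$ of degree at most $d$. ∎

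### A.10. Proof of Theorem 2

It suffices to treat $k=2$. For larger $k$, add $k-2$ sets of probability one and fix their variables to one.

*The instance.* Take the data of Lemma 6. Put $\Gamma=\sum_j(\alpha_j+\beta_j)$ and $\sigma=1/(C_0t^3)$, where the integer constant $C_0$ is large enough that $\sigma\Gamma<\ln(1/\epsilon)$. Then $\sigma^2W=\Theta(1/t)$. Let

$$
N=\frac{(t+1)(t+2)}2,\qquad\rho=\frac1{t^3\lceil\ln t\rceil},\qquad\lambda=1+\rho.
$$

The instance has three kinds of sets.

- For each $j\in[n_0]$ there are three sets, with odds $\sigma\alpha_j$, $\sigma\beta_j$ and $\sigma\alpha_j+\sigma\beta_j+\sigma^2\alpha_j\beta_j$. We give their variables the values $1-y_j$, $1-y_j$ and $y_j$.
- There are $N-1$ *counters* with odds $\rho$. We denote the number selected by $i$.
- There are $f$ *fillers* with odds $t^{-2}$, all selected.

Define

$$
V_0=1+\sigma\Gamma+\frac f{t^2},\qquad\Pi_0=(1+t^{-2})^f\prod_j(1+\sigma\alpha_j)(1+\sigma\beta_j).
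$$

By (2), the points just described satisfy

$$
q-\epsilon=\frac{\sigma^2}{\Pi_0\lambda^i}\Big(\sum_j\alpha_j\beta_jy_j-\theta_i\Big),\qquad\theta_i:=\frac{\epsilon\Pi_0\lambda^i-V_0-i\rho}{\sigma^2}.\tag{9}
$$

Choose the least $f\ge0$ for which $\Delta:=\epsilon\Pi_0-V_0-\frac32\sigma^2W$ is nonnegative. At $f=0$ we have $\epsilon\Pi_0\le\epsilon e^{\sigma\Gamma}<1$, so the chosen $f$ is positive. Since $\Pi_0\ge2^{f/t^2}$ and $V_0=O(1)+f/t^2$, we have $f=O(t^2)$ and $1\le\Pi_0=O(1)$. The number of sets and the denominators are therefore as claimed.

The last filler increases $\Delta$ by $O(t^{-2})$, so $0\le\Delta=O(t^{-2})$. Also $N\rho=O(1/(t\ln t))$. Both quantities are $o(\sigma^2W)$, and hence

$$
\theta_i=\big(\tfrac32+o(1)\big)W\qquad\text{uniformly for }0\le i<N.\tag{10}
$$

*Averaging.* Let $g$ be a $\gamma$-relaxation of degree at most $t$. We may assume $\gamma\le t^{-2}$. Substitute the values above and multilinearize. Select a uniformly random $i$-subset of the counters, and independently draw $y$ from Lemma 6 with parameter $s$.

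A product of $d$ counter variables has expectation $\binom id/\binom{N-1}d$. Together with Lemma 6(b), this shows that $\mathbb E\,g=\widehat G(i,s)$ for a polynomial $\widehat G$ of total degree at most $t$. Put

$$
s_i^-=\lfloor P\theta_i\rfloor-H,\qquad s_i^+=\big\lfloor P(\theta_i+\gamma\Pi_0\lambda^i/\sigma^2)\big\rfloor+1.
$$

By (10) and $\gamma\le t^{-2}$, both lie in the range allowed by Lemma 6. By Lemma 6(a) and (9), every point drawn with $s_i^-$ is feasible, and every point drawn with $s_i^+$ has $q>\epsilon+\gamma$. Thus

$$
\widehat G(i,s_i^-)\le0<\widehat G(i,s_i^+).
$$

*Applying Lemma 4.* Replace $s$ by the variable

$$
v=\frac{V_0+i\rho+\sigma^2s/P}{\epsilon\Pi_0}.
$$

This invertible affine change preserves total degree and sends $s=P\theta_i$ to $v=\lambda^i$. It sends $s_i^\pm$ to points within $O(\gamma+H/P)$ of $\lambda^i$. Lemma 4 gives

$$
\gamma+H/P\ge(\rho t)^Ne^{-O(t^2)}=\exp\big(-t^2\ln t-O(t^2\ln\ln t)\big).
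$$

Since $H/P\le\exp(-2t^2\ln t+O(t^2))$, the bound on $\gamma$ follows. ∎

### A.11. Proof of Corollary 2

Let $t=\lfloor c\sqrt{n/\ln n}\rfloor$ with $c>0$ small. Take two copies of each set in the instance of Theorem 2, and pad to $n$ sets with sets of probability zero.

(a) Let $g$ be exact. Keep one copy from each pair, chosen independently and uniformly, and set all other variables to zero. The restriction of $g$ is exact for the instance of Theorem 2, so a monomial of degree greater than $t$ always survives. Each such monomial survives with probability at most $2^{-t-1}$. Hence $g$ has at least $2^{t+1}$ of them.

(b) In the proof of Theorem 2, take $\gamma=0$ and $i=0$, and let $x$ be a point drawn with $s_0^+$. By (9), for large $t$,

$$
0<q(x)-\epsilon\le(H+1)/P\le e^{-t^2\ln t}.
$$

The point $x$ selects at least $t^2$ sets, each of probability at least $t^{-O(1)}$. For odd $\tau<t^2$, the term $d=0$ of (1) gives

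$$
q(x)-b_\tau(x)\ge\mathbb P[Z(x)\ge\tau+1]\ge t^{-O(\tau)}.
$$

So there is a constant $c'>0$ such that the infeasible point $x$ satisfies $b_\tau(x)\le\epsilon$ for every odd $\tau\le c't^2$. ∎

### A.12. Proof of Theorem 3

*The instance.* Let $Y$ be a sum of independent Bernoulli variables with means $j/(2L+2)$, for $j=1,\dots,2L+1$. It has the same law as $2L+1-Y$. Its distribution function $F$ therefore satisfies

$$
F(L+d)+F(L-d)=1\qquad(d\in\mathbb Z).\tag{11}
$$

The generating function $A(z)=\mathbb E\,z^Y$ has degree $2L+1$ and distinct negative roots. For small $\delta>0$, the same is true of

$$
A_\delta(z)=A(z)+\delta(1-z)\sum_{l=0}^{2L}(-2)^{l-L}z^l.
$$

Since $A_\delta(1)=1$, it factors as $\prod_j(1-p_j+p_jz)$ with all $p_j\in(0,1)$. Dividing by $1-z$ shows that the corresponding Bernoulli sum has distribution function

$$
F_\delta(l)=F(l)+\delta(-2)^{l-L}\qquad(0\le l\le2L).
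$$

Take $2L+1$ sets with these probabilities and select all of them. Add $L$ triples of sets with probabilities $(\frac12,\frac12,1)$, and give the variables of triple $j$ the values $(y_j,y_j,1-y_j)$.

Write $|y|=\sum_jy_j$. The triples contribute $L+D$ to the cover count, where $D$ is a sum of $|y|$ independent variables taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. By (11) and the symmetry of $D$,

$$
q=\mathbb E\,F_\delta(L-D)=\tfrac12+\delta\,\mathbb E(-2)^{-D}=\tfrac12+\delta\big(-\tfrac18\big)^{|y|}.
$$

The point is therefore feasible exactly when $|y|$ is odd.

*Degree and size.* The remaining step consists of the parity bounds of Minsky and Papert (1969) and Basu et al. (2008), for which we include a short argument.

Let $g$ be exact. After substitution, each monomial of $g$ is zero or a conjunction of literals in $y$. On any subcube with a free variable, $\sum_y(-1)^{|y|}g>0$. Hence some conjunction is not identically zero on that subcube and involves all its free variables. Applied to the whole cube, this gives $\deg g\ge L$.

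Now make each $y_j$ zero, one or free, independently and with equal probabilities. A given conjunction has the stated property with probability $(2/3)^L$. Some variable is free with probability $1-(2/3)^L$. By the union bound, $g$ has at least $(3/2)^L-1$ monomials. ∎
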